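# On the Dimension–Error Trade-off in Nearest-Neighbor Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

A neighbor embedding should let every data point find its $k$ true nearest neighbors among the $k$ points embedded closest to it. We determine how many Euclidean dimensions this takes for a dataset of $n$ points when each point may miss $m$ of its neighbors. For $m\le k/50$, $k\ge C$ and $n\ge k^C$, with $C$ an absolute constant, the answer is
$$\min\Big\{k^2\log n,\ \frac{k^3\log^2 n}{m^2}\Big\}$$
up to a factor $O(\log^2k)$. Up to this factor, the formula has two consequences. First, tolerating as many as $\sqrt{k\log n}$ misses saves no dimensions. Second, when $k\ge\log n$, guaranteeing 99% recall at every point takes $k\log^2n$ dimensions, which is quadratic in $\log n$. The upper bound uses unit vectors and keeps the retrieved neighbors in their true order. The lower bound applies to arbitrary embeddings, even of Euclidean data.

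## 1. Introduction

Learned representations are often used through nearest-neighbor search. In retrieval, recommendation and metric learning, what matters is which items are returned for each query. Storage and search costs grow with the embedding dimension, so it is natural to ask what dimension a given accuracy requires.

Chatziafratis and Indyk (2024) studied dimension–accuracy trade-offs for ordinal embeddings and introduced the top-$k$ version of the problem. They showed that preserving the order of the distances to the $k$ nearest neighbors requires $\Omega(k)$ dimensions. Avdiukhin et al. (2024) proved that $\Theta(k)$ is the answer for this ordering task. Retrieval demands more, because the neighbors must also be closer than all other points. For that task, Avdiukhin et al. gave an upper bound of $\widetilde O(\mathrm{poly}(k))$ without a matching lower bound.

These bounds concern embeddings with no errors, whereas retrieval systems tolerate a few. To our knowledge, the published bounds do not determine how much dimension such tolerance saves. We answer this question for guarantees that hold at every point.

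Our contributions are as follows:

- We show that $O(\min\{k^2\log n,\ k^3\log^2n/m^2\})$ dimensions suffice when every point may miss $m$ neighbors. The construction gives a few randomly chosen neighbor pairs a strongly negative similarity, which cancels the interference caused by the other pairs.
- We prove the same bound from below, with $\log n$ replaced by $\log n/\log k$. This establishes both the inverse-square dependence on $m$ and the second factor of $\log n$.
- We deduce that the optimal error drops abruptly. When $k$ is much larger than $\log n$, increasing the dimension by a factor $O(\log k)$ takes the worst-case number of misses from at least $\sqrt{k\log n/\log k}$ to zero.

## 2. Related Work

**Ordinal and Nearest-Neighbor Embeddings.** Preserving all distance comparisons takes $\Theta(n)$ dimensions (Bilu and Linial, 2005), even if only triplets are compared (Chatziafratis and Indyk, 2024). Arvanitakis et al. (2026) showed that triplet accuracy can collapse below a constant fraction of the true dimension. The work closest to ours is Avdiukhin et al. (2024). We use their idea of placing the points of a sparse constraint graph one at a time by solving linear equations. Choosing the remaining component at random in an orthogonal complement goes back to Lovász et al. (1989).

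**Threshold Graphs and Dual Encoders.** A graph of maximum degree $k$ can be represented by one distance threshold in $O(k^2\log n)$ dimensions (Frankl and Maehara, 1988). Snoeck et al. (2025) study this model for data visualization. Nearest-neighbor graphs are directed, have unbounded in-degree and have a separate threshold at each point. If every point has separate query and item vectors, then $2k+1$ dimensions suffice (Alon et al., 1985), and $O(k\log n)$ dimensions give margin $\Omega(k^{-1/2})$ (Bangachev et al., 2026). We study the case of one vector per point.

**Dimension Reduction and Spherical Codes.** Preserving Euclidean distances within a factor $1+\epsilon$ takes $O(\epsilon^{-2}\log n)$ dimensions (Johnson and Lindenstrauss, 1984). This gives no recall guarantee, since neighbors and non-neighbors may be at almost equal distances. Our lower bound adapts the tensor-power method of Welch (1974) and Alon (2003) for nearly orthogonal vectors. The loss of $\log k$ factors is familiar from that method.

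## 3. Problem Setup

A *dataset* is a metric $\delta$ on $[n]$ with distinct pairwise distances. For $1\le k<n$, let $N(v)$ be the set of the $k$ points nearest to $v$, excluding $v$. An *embedding* assigns a vector $x_v\in\mathbb R^d$ to each $v$.

**Definition 3.1 (Retrieval and Misses).** A point $v$ *retrieves* $w\ne v$ if at most $k$ points $u\neq v$ satisfy $\|x_u-x_v\|\le\|x_w-x_v\|$. It *misses* $w\in N(v)$ if it does not retrieve $w$. An embedding is *$m$-accurate* if every point misses at most $m$ neighbors.

**Definition 3.2 (Required Dimension).** $D(n,k,m)$ is the least $d$ such that every dataset of $n$ points has an $m$-accurate embedding in $\mathbb R^d$.

An $m$-accurate embedding therefore has recall at least $1-m/k$ at every point. A sufficiently small perturbation destroys no retrieved pair, so in lower bounds we may assume that embedded distances are positive and distinct. Then $v$ retrieves exactly the points within its *radius* $r_v$, the distance to its $k$-th nearest embedded point. At most $m$ of those points lie outside $N(v)$.

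Logarithms are natural, and $1/0=\infty$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

## 4. Excess of Separated Sets

Each point has only $k$ other points within its radius, so points of similar radius are mostly far from one another. We measure how tightly such points are packed.

**Definition 4.1 (Excess).** A finite set in $\mathbb R^d$ is *separated* if its pairwise distances are at least $1$. The *excess* of $x$ about $o$ is
$$\varepsilon_o(x):=2\|x-o\|^2-1.$$

Distinct points of a separated set satisfy
$$4\langle x-o,x'-o\rangle\le\varepsilon_o(x)+\varepsilon_o(x').\tag{1}$$
Small excess thus forces small similarity. It also constrains centroids.

**Lemma 4.2.** Let $A$ be a nonempty separated set, let $o\in\mathbb R^d$, and let $\theta>0$.

1. The centroid $\bar x$ of $A$ satisfies $2\|\bar x-o\|^2\le |A|^{-1}\big(1+\sum_{x\in A}\varepsilon_o(x)\big)$.
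2. At most $1/\theta$ points of $A$ have $\varepsilon_o(x)\le-\theta$.
3. Let $w_x\ge\max\{\theta,\varepsilon_o(x)\}$ for $x\in A$. For any $z$, at most $1/\theta$ points of $A$ have $\langle x-o,z\rangle>w_x\|z\|/\sqrt\theta$.

Part 1 is the variance argument behind the simplex bound of Rankin (1955). Lee et al. (2025, Theorem 5.2) use a two-view form of it to compare the similarities of positive and negative pairs.

**Proposition 4.3.** Let $k\ge2$ and $j\ge1$ be integers, and let $1/k\le\tau\le1/30$. If $\mathbb R^d$ contains a separated set of at least $k^{3j}$ points with excess at most $\tau$ about some point, then $d\ge j/(400\tau^2)$.

This is a form of the known bound for spherical codes, and we prove it for completeness. Our task is to find out how small an excess an $m$-accurate embedding can be forced to have.

## 5. Behavior of the Required Dimension

We first construct embeddings and then show that their dimension is nearly optimal. Appendix A.1 proves the statements of Sec. 4, and Appendices A.2 and A.3 prove those of Sec. 5.1 and Sec. 5.2.

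### 5.1 Sufficient Dimension

**Theorem 5.1.** There is an absolute constant $C$ such that, for all $1\le k<n$ and $0\le m\le k$,
$$D(n,k,m)\le C\min\Big\{k^2\log n,\ \frac{k^3\log^2n}{m^2}\Big\}.$$
The embedding can be chosen to consist of unit vectors. At every point, its first $k-m$ results are true neighbors in their true relative order.

The construction gives neighbor pairs a similarity close to $t$ and keeps other similarities below $2t/3$, in dimension $O(t^{-2}\log n)$. Two points with $k$ common neighbors acquire an unwanted similarity of order $kt^2$, which limits $t$ to order $1/k$.

**Effect of Allowing Misses.** Now give each neighbor pair a similarity of about $-t/p$ with probability $p=m/(2k)$, so that its expected similarity is zero. The unwanted similarities become centered sums, with maximum of order $t^2\sqrt{k\log n}/p$. This allows $t$ to be of order $p/\sqrt{k\log n}$, which exceeds $1/k$ once $m$ is well above $\sqrt{k\log n}$.

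### 5.2 Necessary Dimension

**Theorem 5.2.** There are absolute constants $c,C>0$ such that the following holds. Let $k\ge C$, $n\ge k^C$ and $0\le m\le k/50$, and put $\ell=\log n/\log k$. There is a Euclidean dataset of $n$ points, depending only on $n$ and $k$, for which every $m$-accurate embedding has dimension
$$d\ge c\min\Big\{k^2\ell,\ \frac{k^3\ell^2}{m^2}\Big\}.$$

The dataset contains many *twins*, which are points with identical neighbor lists. Other points force the radii of some twins to be almost equal to the radii of their neighbors. If these twins have excess $\tau$, their mean squared distance to a typical neighbor exceeds the retrieval threshold by order at least $\tau$.

Misses occur with probability about $\eta=m/k$, and they must account for this whole difference. The squared distances therefore have variance at least of order $\tau^2/\eta$. A moment inequality for separated sets limits this variance, and gives $\tau=O(1/k+\eta/\sqrt{k\ell})$. Proposition 4.3 then applies.

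The two theorems can also be read as bounds on the error in a given dimension.

**Corollary 5.3 (Abrupt Drop in Error).** Let $n,k,\ell,c$ be as in Theorem 5.2. If $d<ck^2\ell$, then in every embedding of its dataset in $\mathbb R^d$, some point misses at least
$$\min\Big\{\frac k{50},\ \sqrt{\frac{ck^3\ell^2}{d}}\Big\}\ \ge\ \min\Big\{\frac k{50},\ \sqrt{k\ell}\Big\}$$
neighbors. In dimension $O(k^2\log n)$, every dataset has an embedding with no misses.

**Effect of Dataset Size.** Fix the recall at $1-\eta$, with $\eta\le1/50$. Up to a factor $O(\log^2k)$, the required dimension is $k\log^2n/\eta^2$ until $\log n$ reaches $\eta^2k$. For larger datasets it is $k^2\log n$. A recall target imposed at every point thus eventually costs almost as much as perfect retrieval.

## 6. Conclusion

We determined the dimension needed for every point to retrieve all but $m$ of its $k$ nearest neighbors, up to a factor $O(\log^2k)$. The trade-off is flat until $m$ is about $\sqrt{k\log n}$ and then falls as $m^{-2}$.

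Two directions remain open. The first is to remove the logarithmic gap and to extend the lower bound beyond $m\le k/50$ and $n\ge k^C$. Our constants are large and have not been optimized. The second is to determine the dependence on $m$ when misses are averaged over points. Theorem 5.1 applies to that setting, but the proof of Theorem 5.2 needs the guarantee at every point.

## A. Proofs

### A.1 Proofs for Separated Sets

**Proof of Lemma 4.2.** For independent uniform $x,x'\in A$,
$$\mathbb E\|x-o\|^2=\|\bar x-o\|^2+\tfrac12\mathbb E\|x-x'\|^2\ge\|\bar x-o\|^2+\tfrac12(1-1/|A|).$$
This is part 1. Part 2 follows by applying it to the points with $\varepsilon_o\le-\theta$.

For part 3, suppose that more than $1/\theta$ points satisfy the inequality. Let $\bar x$ be their centroid and $\bar w\ge\theta$ their mean weight. Part 1 gives $\|\bar x-o\|^2\le\bar w$. Hence $\langle\bar x-o,z\rangle\le\bar w\|z\|/\sqrt\theta$, which contradicts the average of their inequalities. ∎

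**Lemma A.1.** Let $y,y'$ be i.i.d. vectors with $\|y\|^2\le R$, and put $\Sigma=\mathbb E\,yy^\top$. Suppose that $\tau>0$, $j\ge1$ is an integer, and $\Pr(\langle y,y'\rangle>\tau)\le(\tau/R)^{2j+1}$. Then
$$\mathbb E\langle y,y'\rangle^{2j}\le4\tau^{2j},\tag2$$
and every positive semidefinite matrix $Q$ satisfies
$$j\,(\operatorname{tr}Q\Sigma)^2\le12\tau^2\big(\|Q\|_F^2+2j\|Q\|^2\big).\tag3$$

*Proof.* Put $X=\langle y,y'\rangle$. Since $\mathbb EX^{2j+1}=\|\mathbb E\,y^{\otimes(2j+1)}\|^2\ge0$,
$$\mathbb E|X|^{2j+1}\le2\,\mathbb E\max\{X,0\}^{2j+1}\le4\tau^{2j+1}.$$
Monotonicity of $L^p$ norms gives (2).

Let $g,g'\sim\mathcal N(0,Q)$ be independent of each other and of $y$, and put $a_j=(2j-1)!!$. Jensen's inequality gives
$$\mathbb E\langle y,g\rangle^{2j}=a_j\,\mathbb E(y^\top Qy)^j\ge a_j(\operatorname{tr}Q\Sigma)^j.$$
Also $\mathbb E\langle g,g'\rangle^{2j}=a_j\mathbb EW^j$, where $W=\sum_i\lambda_i^2\zeta_i^2$, the $\lambda_i$ are the eigenvalues of $Q$, and the $\zeta_i$ are independent standard Gaussians. Gaussian integration by parts gives
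$$\mathbb EW^r\le\big(\|Q\|_F^2+2(r-1)\|Q\|^2\big)\,\mathbb EW^{r-1}\qquad(r\ge1).$$
Cauchy–Schwarz for the tensors $\mathbb E\,y^{\otimes2j}$ and $\mathbb E\,g^{\otimes2j}$ now yields
$$a_j^2(\operatorname{tr}Q\Sigma)^{2j}\le4\tau^{2j}a_j\big(\|Q\|_F^2+2j\|Q\|^2\big)^j.$$
Take $j$-th roots and use $a_j\ge j!\ge(j/3)^j$. ∎

Suppose that $A$ is separated, $|A|\ge k^{3j}$, and $\varepsilon_o\le\tau$ on $A$ with $\tau\ge1/k$. Then Lemma A.1 applies to the uniform distribution on $A-o$, with $R=kτ$. Indeed, by (1), the inner product can exceed $\tau$ only when the two samples coincide.

**Proof of Proposition 4.3.** Apply (3) to this distribution with $Q=I$. Separation gives $\operatorname{tr}\Sigma\ge1/4$, so $j/16\le12\tau^2(d+2j)$. For $\tau\le1/30$, this implies $d\ge j/(400\tau^2)$. ∎

The next lemma finds a large subset whose second-moment matrix is small. Its gain of $1/\sqrt j$ produces the second logarithm in Theorem 5.2.

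**Lemma A.2.** Let $k\ge17$ and $j\geq1$. Let $Y$ be separated, with diameter at most $3$ and $|Y|\ge k^{5j}$. There are $A\subseteq Y$, a point $o$ and $\tau\in[1/k,17]$ such that $|A|\ge k^{3j}$ and $\varepsilon_o\le\tau$ on $A$. Moreover, if $\tau\ge2/k$, then for uniform $y\in A$ and $\Sigma=\mathbb E(y-o)(y-o)^\top$,
$$\mathbb E(\tau-\varepsilon_o(y))^2\le\frac{36\tau^2}{j^2},\qquad\|\Sigma\|\le\frac{5\tau}j,\qquad\|\Sigma\|_F\le\frac{8\tau}{\sqrt j}.\tag4$$

*Proof.* Maximize $|A|\tau^{-j}$ over triples $(A,o,\tau)$ with $A\subseteq Y$, $\tau\ge1/k$ and $\varepsilon_o\le\tau$ on $A$. The maximum exists because each nonempty subset has a smallest enclosing ball. The choice $A=Y$, $o\in Y$, $\tau=17$ is admissible. Hence the maximizer has $\tau\le17$ and $|A|\ge|Y|(17k)^{-j}\ge k^{3j}$.

Assume $\tau\ge2/k$, and translate so that $o=0$. For any point $b$ and $0\le x\le1/2$, maximality gives $\Pr(\varepsilon_b(y)\le(1-x)\tau)\le(1-x)^j$. By monotonicity in $x$ and Lemma 4.2(2),
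$$\Pr\big(\varepsilon_b(y)\le(1-x)\tau\big)\le\begin{cases}e^{-jx/4},&0\le x\le2,\\ k^{1-3j},&x\ge2.\end{cases}\tag5$$

The variable $U=1-\varepsilon_0(y)/\tau$ lies in $[0,k]$. Integrating (5) with $b=0$ gives $\mathbb EU^2\le32/j^2+k^{3-3j}\le36/j^2$. This is the first bound.

Let $u$ be a unit vector. If $\langle y,u\rangle\ge a\ge0$, then $\varepsilon_{au}(y)\le\tau-2a^2$. Hence the tail at $x$ of $V=2\langle y,u\rangle^2/\tau\in[0,k]$ is at most twice the right side of (5). It follows that $\mathbb EV\le8/j+2k^{2-3j}\le10/j$. This is the second bound.

Finally, put $F=\|\Sigma\|_F$. Taking $Q=\Sigma$ in (3) gives $jF^4\le12\tau^2(F^2+50\tau^2/j)$, which forces $F^2\le50\tau^2/j$. ∎

### A.2 Proofs for Sufficient Dimension

We use Hoeffding's lemma, the Chernoff and Bernstein inequalities, and two further standard facts (see Vershynin, 2018, for background):

- A uniform unit vector $g$ in an $r$-dimensional subspace satisfies $\mathbb Ee^{\langle g,z\rangle}\le e^{\|z\|^2/(2r)}$.
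- The unit sphere of $\mathbb R^r$ has a subset $\mathcal N$ of size at most $9^r$ such that $\|M\|\le2\max_{a\in\mathcal N}|a^\top Ma|$ for every symmetric $M$.

**Proof of Theorem 5.1.** Put $L=\log n$. Call $\{v,w\}$ an *edge* if $w\in N(v)$ or $v\in N(w)$. Order the points by nondecreasing $\delta$-distance to their $k$-th neighbor, and let $S_v$ be the set of earlier points joined to $v$ by an edge.

If $w<v$ and $v\in N(w)$, the ordering implies $w\in N(v)$. Thus $S_v\subseteq N(v)$.

For a parameter $t>0$, choose targets $t_e\in(2t/3,t]$ that strictly decrease with the $\delta$-length of the edge $e$. Let $d=k+\lceil108L/t^2\rceil$.

We place the points in order. At step $v$, let $X$ have columns $x_w$ for $w\in S_v$, and let $G=X^\top X$. Given prescribed similarities $b\in\mathbb R^{S_v}$, set
$$y=XG^{-1}b,\qquad x_v=y+\sqrt{1-\|y\|^2}\,g,\tag6$$
where $g$ is a uniform unit vector orthogonal to the columns of $X$. If $S_v$ is empty, take $y=0$. Whenever (6) is defined, $\|x_v\|=1$ and $X^\top x_v=b$. For every earlier point $a$,
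$$\Pr(|\langle g,x_a\rangle|>t/3)\le2n^{-6}.\tag7$$

*Case 1: $m^2<30kL$.* Take $t=1/(4k)$ and $b_w=t_{\{v,w\}}$. Suppose that all earlier pairs have similarity at most $t$ in absolute value. Then $G-I$ has absolute row sums at most $1/4$, so $G$ is invertible and $\|G^{-1}b\|_1\le1/3$.

Consequently $\|y\|\le1/3$, and $|\langle y,x_a\rangle|\le t/3$ for earlier $a\notin S_v$. By (7) and induction, with positive probability every non-edge has similarity at most $2t/3$ in absolute value. Here $d=O(k^2L)$.

*Case 2: $m^2\ge30kL$.* For a sufficiently small absolute constant $c_0$, put
$$p=\frac m{2k},\qquad\sigma=\frac{c_0}{\sqrt{kL}},\qquad t=p\sigma.$$
Let $\xi_e$ be independent Bernoulli$(p)$ variables, each revealed when the later endpoint of $e$ is placed. Call $e$ *dropped* if $\xi_e=1$. In (6), use $b_w=t_e(1-\xi_e/p)$ for $e=\{v,w\}$. These variables are centered and have variance at most $t^2/p$. Their absolute values and the lengths of their ranges are at most $\sigma$.

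After step $v$, we require three conditions:

- **(a)** For every $u$, the Gram matrix of $\{x_w:w\in S_u,\ w\le v\}$ is within $1/2$ of $I$ in operator norm.
- **(b)** Every non-edge among the placed points has similarity at most $2t/3$ in absolute value.
- **(c)** For all $a,u$, at most $m$ revealed edges between $a$ and $N(u)$ are dropped.

If a condition fails, set all subsequent vectors to zero. Until then, (6) is defined, because $\|G^{-1}\|\le2$ and $\|y\|^2\le2k\sigma^2\le1$. We bound the probability that each condition fails at the first failing step.

*Condition (c).* Chernoff's inequality bounds this probability by $n^2e^{-m/6}$. This is at most $1/8$, since $m\ge m^2/k\ge30L$.

*Condition (a).* We have $\|G^{-1}X^\top z\|^2\le2\|z\|^2$. Hoeffding's lemma and the bound for $g$ therefore give
$$\mathbb E\big[e^{\langle x_v,z\rangle}\mid\text{past}\big]\le e^{\sigma^2\|z\|^2/2}$$
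for every $z$ determined by the past.

Fix $u$, $v$ and a unit coefficient vector $\alpha$ indexed by $S_u\cap[v]$. Put $z_i=\sum_{i'<i}\alpha_{i'}x_{i'}$ and $Z=\sum_i\alpha_i\langle x_i,z_i\rangle$. At step $i$, either $\|z_i\|^2\le3/2$ by (a), or the process has already failed and $x_i=0$. Hence $\mathbb Ee^{\lambda Z}\le e^{3\lambda^2\sigma^2/4}$, and
$$\Pr(|Z|>1/8)\le2e^{-1/(192\sigma^2)}.$$
Up to and including the first failing step, $2Z$ is the quadratic form at $\alpha$ of the Gram matrix minus $I$. A union bound over $u$, $v$ and the net gives failure probability at most $2n^29^ke^{-kL/(192c_0^2)}\le1/8$.

*Condition (b).* Fix an earlier $a\notin S_v$, and put $h=X^\top x_a$ and $f=G^{-1}h$. By (b) and (c), all entries of $h$ have absolute value at most $t$, except for at most $2pk$ entries bounded by $\sigma$. Thus $\|h\|^2\le H^2:=3kt^2/p$, and the same bound holds for each row of $G-I$. Since $f=h-(G-I)f$,
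$$\|f\|\le2H,\qquad\|f\|_\infty\le\sigma+2H^2.$$
Conditionally on the past, $\langle y,x_a\rangle=\sum_wb_wf_w$ is a sum of independent centered variables. Its variance is at most $4H^2t^2/p=12c_0^2t^2/L$. Since $p^2k\ge L$, each term is bounded in absolute value by
$$\sigma(\sigma+2H^2)=t(\sigma/p+6k\sigma^2)\le7c_0t/L.$$
For small $c_0$, Bernstein's inequality gives $\Pr(|\langle y,x_a\rangle|>t/3)\le2n^{-6}$. Together with (7), a union bound over pairs gives failure probability at most $1/8$.

The construction therefore succeeds with probability at least $5/8$, and $d=O(k^3L^2/m^2)$.

*Accuracy.* In either case, consider the members of $N(v)$ whose edges to $v$ are not dropped. Their similarities to $v$ equal their targets. These exceed the similarities of all non-edges and dropped edges. They also exceed the targets of edges from $v$ to points outside $N(v)$, since those edges are longer in $\delta$.

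These neighbors therefore come first, in their true order. There are $k$ of them in Case 1, and at least $k-m$ in Case 2, by (c) with $a=u=v$. ∎

### A.3 Proofs for Necessary Dimension

We may assume $m\ge1$, since the claimed bounds for $m=0$ and $m=1$ coincide. Put
$$\eta=\frac mk\le\frac1{50},\qquad j=\Big\lfloor\frac\ell{13}\Big\rfloor,\qquad\tau_*=C_*\Big(\frac1k+\frac\eta{\sqrt{kj}}\Big),$$
where $C_*\ge200$ is an absolute constant fixed at the end of the proof. By enlarging $C$ in Theorem 5.2, we may assume that $j$ and $k$ exceed any given absolute constants and that $\tau_*\le1/30$.

**The Dataset.** Put $s=\lfloor k/2\rfloor$ and $M=k^{6j}$, and let $q\in[k^6,2k^6]$ be a power of two. Start with $k+1$ *base* points, each having the others as its neighbors.

Further points are added in *groups* of $s$. A group *lists* a set of at most $k$ earlier points if each member has that set as its neighbors, padded to size $k$ with base points. The first group $G_1$ lists only base points. For $t=1,\dots,M$, stage $t$ adds the following.

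1. **Centers.** Add $q$ groups listing $G_t$. Identify their union $P$ with $I\times\mathbb F_q$, where $I\subset\mathbb F_q$ has size $s$. The $q^2$ sets $\{(i,ai+b):i\in I\}$, for $a,b\in\mathbb F_q$, are called *lines*.
2. **Twins.** For each unordered pair of distinct lines $S,T$, add $M$ groups listing $S\cup T$.
3. **Links.** For each twin group in turn, add a group listing that twin group and the preceding link of this stage, if there is one.
4. **Next group.** Add a group $G_{t+1}$ listing the last link.

This uses at most $k^{12j+26}\le n$ points. Add points listing only base points until there are $n$.

Number the points in order of creation. For $w<v$, set
$$\delta(v,w)=\begin{cases}1+\kappa(vn+w),&w\text{ is on the list of }v,\\ 1+\kappa(2n^2+vn+w),&\text{otherwise.}\end{cases}$$
These distances are distinct and give exactly the prescribed neighbor sets. For small $\kappa>0$ they are Euclidean, since they are a small perturbation of the edge lengths of a regular simplex.

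Fix an $m$-accurate embedding in $\mathbb R^d$ with positive, distinct distances, and identify points with their vectors. For a group $G$, let $\rho(G)$ be its $\lceil s/10\rceil$-th smallest radius.

**Lemma A.3.** If the list of a group $G$ contains a group $G'$, then $\rho(G)\ge\rho(G')$.

*Proof.* Suppose not. Let $X\subseteq G$ consist of the points of radius at most $\rho(G)$, and $X'\subseteq G'$ of those of radius at least $\rho(G')$. Then $|X|\ge s/10$ and $|X'|\ge9s/10$.

For $(v,w)\in X\times X'$, either $v$ misses $w$, or $\|v-w\|\le r_v<r_w$ and $w$ retrieves the non-neighbor $v$. Hence $|X||X'|\le m(|X|+|X'|)$. This gives $s\le100m/9$, contradicting $m\le k/50$. ∎

**Proof of Theorem 5.2.** By Proposition 4.3, it suffices to find in $\mathbb R^d$ a separated set of at least $k^{3j}$ points with excess at most $\tau_*$ about some point. Indeed, this gives
$$d\ge\frac j{400\tau_*^2}\ge\frac{\min\{k^2j,\ kj^2/\eta^2\}}{1600C_*^2}.$$
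Assume for contradiction that no such set exists.

*Step 1: In some stage, the radii barely grow.* Suppose that $\rho(G_{t+1})^2>(1+1/k)\rho(G_t)^2$ for all $t\le M$. From every $k^2$-th group $G_t$, select a point of radius $\rho(G_t)$. Successive selected radii differ by a factor of at least $k$.

Each selected point lists more than $m$ base points, so it retrieves one. At least a fraction $1/(k+1)$ of them retrieve the same base point, which we take as the origin. The retrieval digraph has out-degree $k$, so at least a further fraction $1/(2k+1)$ can be chosen with none retrieving another. At least $k^{3j}$ points remain.

Take two of them, $x$ and $x'$, with $r_x\ge kr_{x'}$. Then $\|x-x'\|>r_x\ge\|x\|$ and $\|x'\|\le r_{x'}$. Hence $2\langle x,x'\rangle<\|x'\|^2$ and $\|x\|\ge(k-1)\|x'\|$.

The directions of the remaining points thus have pairwise inner products at most $1/k$. Scaled by $(2-2/k)^{-1/2}$, they form a separated set of excess $1/(k-1)\le\tau_*$, a contradiction.

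We can therefore fix a stage and rescale so that $\rho(G_t)=1$ and $\rho(G_{t+1})^2\le1+1/k$. The rest of the proof concerns this stage.

*Step 2: Many lines are separated.* Let $P'\subseteq P$ be the set of centers of radius at least $1$. Lemma A.3 gives $|P'|\ge9|P|/10$. Call a line $S$ *good* if $S':=S\cap P'$ is separated and $|S'|\ge4s/5$.

A uniform line satisfies the size condition with probability at least $1/2$, by Markov's inequality. Each point of $P'$ has fewer than $k$ other points at distance less than $1$, and two points lie on at most one line. Separation therefore fails with probability at most $k|P|/q^2\le1/4$.

Thus at least $q^2/4$ lines are good. For each of them, $|S'|/3\ge k/8$.

*Step 3: Selecting the twins.* Fix distinct good lines $S,T$. By Lemma A.3 along the links, each of their $M$ twin groups contains a point $y$ with $r_y^2\le1+1/k$. Select one from each group, and discard the at most $k^2$ selected points that are retrieved by a point of $S$.

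Each remaining $y$ retrieves some $c\in S'$, so $r_y\ge\|y-c\|>r_c\ge1$. Greedy selection then gives a separated set $Y$ of at least $(M-k^2)/k\ge k^{5j}$ twins. Any two of them retrieve a common center, so $Y$ has diameter at most $3$.

Apply Lemma A.2 to obtain $A,o,\tau,\Sigma$, which depend on the pair $\{S,T\}$. Our assumption gives $\tau>\tau_*\ge200/k$, so (4) holds. Give each center the weight
$$w_c=\tau+\varepsilon_o(c).$$
Let $\theta(S;T)$ be the $\lceil2|S'|/3\rceil$-th smallest weight in $S'$. Define $\theta(T;S)$ from $T'$ in the same way, with the same weights. By Lemma 4.2(2), at most $2/\tau\le k/100$ points of either set have weight below $\tau/2$. Both quantities are therefore at least $\tau/2$.

*Step 4: A common origin for many lines.* By averaging over pairs of good lines, there is a good line $T$ for which the family
$$\mathcal S=\{S\ne T\text{ good}:\ \theta(T;S)\le\theta(S;T)\}$$
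has at least $(q^2/4-1)/2\ge q^2/10$ members. Choose $S^*\in\mathcal S$ minimizing $\theta(T;S^*)$. Translate so that the point $o$ associated with $\{S^*,T\}$ is $0$.

Take any $S\in\mathcal S$, with associated point $o$, and put $\theta=\theta(S;T)$. At least two thirds of $T'$ satisfy $\varepsilon_o\le\theta$, and at least two thirds satisfy $\varepsilon_0\le\theta$. So at least $k/8\ge1/\theta$ points satisfy both. By Lemma 4.2(1), their centroid is within $\sqrt\theta$ of both $o$ and $0$. Hence
$$\|o\|\le2\sqrt\theta.\tag8$$

*Step 5: One of these lines has small inner products.* For $c\in P'$, put $u_c=\max\{\varepsilon_0(c),1/k\}$, and define
$$W=\frac1{|P|}\sum_{c\in P'}\frac{cc^\top}{u_c}.$$
We claim that $\|W\|_F\le5$. Points with $u_c>1$ have $\|c\|^2/u_c\le1$, so they contribute at most their fraction of $P$. Divide the other points, which have $\|c\|\le1$, into at most $k$ dyadic shells $\omega/2<u_c\le\omega$, with $1/k\le\omega\le1$.

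- Shells with fewer than $k^4$ points together contribute at most $k^6/|P|\le1$.
- In a larger shell, two independent uniform points are at distance less than $1$ with probability at most $k^{-3}\le\omega^3$. By (1), we may apply (2) with $R=1$ and moment parameter $1$. This gives $\|\mathbb E\,cc^\top\|_F\le2\omega$, so the shell contributes at most four times its fraction of $P$.

The triangle inequality proves the claim.

Let $W_i$ be the analogous average over the column $\{i\}\times\mathbb F_q$, so that $\sum_iW_i=sW$. The points of a uniform line are pairwise independent and uniform in their columns. Therefore
$$\mathbb E_S\sum_{c\ne c'\in S'}\frac{\langle c,c'\rangle^2}{u_cu_{c'}}=\sum_{i\ne i'}\operatorname{tr}(W_iW_{i'})\le s^2\|W\|_F^2\le25s^2.$$
Since $\mathcal S$ contains at least a tenth of all lines, some $S\in\mathcal S$ satisfies
$$\sum_{c\ne c'\in S'}\frac{\langle c,c'\rangle^2}{u_cu_{c'}}\le63k^2.\tag9$$
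Fix this $S$, together with its $A,o,\tau,\Sigma,\theta$ and weights. Let $y$ be uniform in $A$, and put $z=\mathbb Ey-o$. By (4), $\|z\|^2\le\|\Sigma\|\le10\theta/j$.

*Step 6: Rare misses force large variance.* At least $k/8$ centers in $S'$ have $w_c\ge\theta$. From these, discard:

- those that $y$ misses with probability greater than $25\eta$;
- those with $\langle c-o,z\rangle>w_c\sqrt{10/j}$;
- those with $\langle c-o,o\rangle>2w_c$.

The first kind number at most $k/25$, because every twin misses at most $\eta k$ neighbors. Each other kind numbers at most $1/\theta\le k/100$, by Lemma 4.2(3), the bound on $\|z\|$, and (8). The remaining set $B$ has at least $k/20$ points.

Fix $c\in B$ and write $w=w_c$, so that $w\ge\theta\ge\tau/2\ge100/k$. Since $\varepsilon_0(c)=\varepsilon_o(c)+4\langle c-o,o\rangle+2\|o\|^2$, we have
$$u_c\le17w.\tag{10}$$
Consider the random variable
$$Z:=\frac w2-\big(\|y-c\|^2-1\big)=\frac{\tau-\varepsilon_o(y)}2+2\langle y-o,c-o\rangle.$$
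By (4) and the choice of $B$, we have $\mathbb EZ\le3\tau/j+2w\sqrt{10/j}\le w/4$ for large $j$. Whenever $y$ retrieves $c$, we have $Z\ge w/2-1/k\ge3w/8$.

Thus $Z-\mathbb EZ\ge w/8$ outside an event of probability at most $25\eta\le1/2$. Since $Z-\mathbb EZ$ is centered, Cauchy–Schwarz on that event gives
$$\frac w{16}\le\sqrt{25\eta\operatorname{Var}Z}.$$
On the other hand, (4) and (8) give
$$\operatorname{Var}Z\le\mathbb EZ^2\le3\Big(\frac{9\tau^2}{j^2}+4\|\Sigma\|\|o\|^2+4c^\top\Sigma c\Big)\le\frac{600w^2}j+12\,c^\top\Sigma c.$$
For large $j$, the last two displays imply
$$\frac{c^\top\Sigma c}{w_c}\ge\frac{c_1\tau}\eta\qquad(c\in B),\tag{11}$$
where $c_1>0$ is absolute and independent of $C_*$.

*Step 7: The variance cannot be this large.* Put $H=\sum_{c\in B}cc^\top/w_c$. By (10), $\|c\|^2/w_c\le1/\tau+9$. Splitting $\|H\|_F^2$ into diagonal and off-diagonal terms, and using (9) and (10), gives
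$$\|H\|_F\le\sqrt k\,(1/\tau+9)+17\sqrt{63}\,k\le\frac{\sqrt k}\tau+144k.$$
Now sum (11) over $B$ and apply (4):
$$\frac{c_1k\tau}{20\eta}\le\operatorname{tr}(\Sigma H)\le\|\Sigma\|_F\|H\|_F\le8\sqrt{\frac kj}+\frac{1152k\tau}{\sqrt j}.$$
For large $j$, the last term is at most half of the left side. Hence
$$\tau\le\frac{320}{c_1}\cdot\frac\eta{\sqrt{kj}}.$$
Choosing $C_*=\max\{200,320/c_1\}$ contradicts $\tau>\tau_*$. ∎

**Proof of Corollary 5.3.** Let $m$ be the largest number of misses at any point. If $m\le k/50$, then Theorem 5.2 and $d<ck^2\ell$ give $m^2\ge ck^3\ell^2/d>k\ell$. The last assertion is Theorem 5.1 with $m=0$. ∎
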